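# The quantum query complexity of four problems in density peak clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density peak clustering links every point of a dataset to the closest point of higher density. Sousa and Magano recently gave quantum algorithms for four associated problems, each of which first spends about $N/\epsilon$ distance queries estimating all $N$ densities to error $\epsilon$. We show that this cost is necessary for full clustering and avoidable for the other three problems. Decision clustering takes $\widetilde O(\sqrt N/\epsilon^{3/2})$ queries, counting $K$ clusters takes $\widetilde O(N^{3/4}K^{1/4}/\epsilon+N\sqrt K)$, and heavy cluster counting with constant tolerance takes $\widetilde O(\sqrt N/\epsilon^{3/2})$. We prove lower bounds with the same exponents. With exact densities, full clustering needs $\Omega(N^2)$ quantum queries, so no unconditional speedup exists. A bounded number of clusters can nevertheless be counted with $\widetilde O(N^{7/4})$ queries, and this exponent is optimal.

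## I. Introduction

Clustering algorithms organize unlabeled data using a measure of dissimilarity. When that measure is available only as a black box, many of them inspect every pair of points. The study of quantum algorithms that inspect fewer pairs goes back to Aïmeur, Brassard and Gambs [1].

Our subject is density peak clustering (DPC), due to Rodriguez and Laio [2]. Each point receives a density and is linked to the closest denser point. The clusters are the trees that remain once the long links are cut. Four problems have been studied for a dataset $S$ of $N$ points.

**Clustering.** Output the clusters of $S$.

**Decision clustering.** Given two points, determine whether one cluster contains both.

**Cluster counting.** Output the number of clusters.

**Heavy cluster counting.** Let $K_m$ be the number of clusters with more than $mN$ points. Given $m>\eta>0$, output a number between $K_{m+\eta}$ and $K_{m-\eta}$.

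Magano, Buffoni and Omar [3] solved decision clustering with $\widetilde O(N^{3/2}H)$ queries, where $H$ is the height of the trees. Sousa and Magano [4] replaced the densities by quantum estimates of error $\epsilon$ and obtained the first row of Table I. To our knowledge, these are the best previous bounds. The algorithms of Ref. [4] reproduce exact DPC when $\epsilon$ is below a dataset-dependent critical error. Its authors leave open whether a speedup exists with no assumption on the data.

| | Clustering | Decision clustering | Cluster counting | Heavy cluster counting |
|---|---|---|---|---|
| Ref. [4] | $\frac N\epsilon+N^{3/2}$ | $\frac N\epsilon+\sqrt NH$ | $\frac N\epsilon+\sqrt{NK(N-K+1)}$ | $\frac N\epsilon+\sqrt NH\left(\frac Km+\frac1{\eta^2}\right)$ |
| New upper bound | unchanged | $\frac{\sqrt{Nh}}\epsilon$ | $\frac{N^{3/4}K^{1/4}}\epsilon+N\sqrt K$ | $\frac{\sqrt{NL}}\epsilon+\sqrt NL$ |
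| New lower bound | $\frac N\epsilon+N^{3/2}$ | $\frac{\sqrt{Nh}}\epsilon$ | $\frac{N^{3/4-o(1)}K^{1/4}}\epsilon+N\sqrt K$ | $\frac{\sqrt{NL}}\epsilon+\frac{\sqrt N}\eta$ |
| Exact densities, both bounds | $N^2$ | $N^{3/2}\sqrt H$ | $N^{7/4\pm o(1)}K^{1/4}$ | $N^{3/2}\sqrt{\min\{N,H/\eta\}}$ |

*Table I. Quantum query complexities, without logarithmic factors. The height is at most $H$ and there are at most $K$ clusters. We write $h=\min\{H,1/\epsilon\}$ and $L=\min\{N,h/\eta\}$. The lower bounds hold for $\epsilon$ and $\eta$ between $1/N$ and a small constant, and for the worst threshold $m$.*

In this work we prove the other three rows. Three of the four algorithms improve by polynomial factors, and the fourth is shown to be optimal. For constant $\epsilon$, the regime suggested by the experiments of Ref. [4], decision clustering falls from $\widetilde O(N+\sqrt NH)$ to $\widetilde O(\sqrt N)$ queries, whatever the height. Heavy cluster counting with constant tolerance does the same.

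The last row answers the open question. Exact clustering has no quantum speedup, even with three clusters and trees of height four. The other problems do have subquadratic algorithms that make no assumption on the critical error. For instance, cluster counting has one whenever $K\le N^{1-\Omega(1)}$.

The algorithms combine three ideas.

1. A table of $N$ density estimates can be queried coherently without being computed. This applies Zhandry's compressed oracle [5], in its form for product distributions [6, 7]. It removes the inconsistency between repeated estimates that led Ref. [4] to precompute them. Other treatments of noisy values in minimum finding appear in Refs. [8, 9].
2. Rounding the estimates and breaking ties at random reduces the height to $\widetilde O(1/\epsilon)$.
3. Every link that has been found certifies that many points have low density. The certificate is checked with one distance query, which makes later searches cheaper.

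The closest precedents for the third idea are the algorithms for circuits with shared inputs by Childs, Kimmel and Kothari [10] and by Bun, Kothari and Thaler [11]. In those works the wiring is known, whereas here it must also be queried.

Sections II and III fix the model and the definition of DPC, and Section IV lists the known results that we use. Section V develops the new primitives, which Section VI applies to the four problems. Section VII proves the lower bounds, and Section VIII concludes. The longer proofs are in the appendices.

## II. Computational model

We use the black-box model of Refs. [1, 4]. The dataset is $S=\{1,\dots,N\}$, and a metric $d$ on it is available through

$$O_d|z\rangle|i\rangle|j\rangle=|z\oplus d(i,j)\rangle|i\rangle|j\rangle .$$

Only calls to $O_d$ are counted. We make no claim about gates or memory. An algorithm must succeed with probability at least $2/3$.

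The notation $\widetilde O$ hides powers of $\log N$. A subroutine succeeds *with high probability* if its failure probability can be made at most $N^{-C}$, for any constant $C$, within the stated cost. Union bounds over polynomially many such events are left implicit, and every subroutine is cut off after polynomially many queries.

## III. Density peak clustering

Fix a kernel $\chi$ with values in $[0,1]$, a scale $d_c$, and thresholds $\delta_c,\rho_c$. The density of point $i$ is

$$\rho_i=\frac1N\sum_{j\in S}\chi\big(d(i,j)/d_c\big).$$

DPC can be run on any *table* $r\in\mathbb R^N$ in place of $\rho$. Write $j<_ij'$ if $j$ is closer to $i$ than $j'$ is, with ties broken by label. The *nearest-higher* $\nu(i)$ is the first $j$ in this order with $r_j>r_i$, and $\delta_i=d(i,\nu(i))$.

If there is no such $j$, we put $\delta_i=\infty$, as in Ref. [3]. Ref. [4] uses the farthest point instead. The two conventions agree unless the whole dataset lies within $\delta_c$ of $i$.

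A point with $\delta_i\ge\delta_c$ is a *root* if $r_i\ge\rho_c$, and an *outlier* otherwise. The *path* of $i$ is the sequence $i,\nu(i),\nu(\nu(i)),\dots$, stopped at the first root or outlier. A cluster consists of the points whose paths end at a given root, and its *mass* is its size divided by $N$. The *height* is the largest number of points on a path.

A table is *$\epsilon$-accurate* if $|r_i-\rho_i|\le\epsilon$ for all $i$. To solve a problem *at precision $\epsilon$* is to give an answer that is valid for some $\epsilon$-accurate table. This is the guarantee provided in Ref. [4]. A dataset is *$\epsilon$-stable* if all these tables give the same clusters. Its critical error is then at least $\epsilon$, and the answer is that of exact DPC.

We take $1/N\le\epsilon\le1$. The integers $H,K\in[1,N]$ bound the height and the number of clusters of the $\epsilon$-accurate tables. Our algorithms need these bounds only for the table that they draw. For exact DPC, $H$ and $K$ refer to $r=\rho$ alone.

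## IV. Preliminaries on quantum algorithms

### A. Quantum search

**Theorem 1** (Quantum search [12]). *Among $n\le N$ items, one can find a uniformly random marked item, or report that there is none, with high probability using $\widetilde O(\sqrt n)$ queries.*

**Theorem 2** (Variable-time search [13, Theorem 5]). *Let item $j$ have a bit $a_j$ and an unknown time $t_j\ge1$. A coherent query of cost $b$ returns $a_j$ if $t_j\le b$, and "unfinished" otherwise. Put $W=\sum_jt_j^2$. There is an algorithm that, with probability at least $9/10$, decides whether some $a_j$ equals $1$ and stops within cost $\sqrt W\log^{O(1)}(W+2)$.*

To obtain high probability in Theorem 2, interleave $O(\log N)$ copies and stop once more than half have returned the same answer.

### B. Quantum mean estimation

**Theorem 3** (Density estimation [4], from amplitude estimation [14]). *Any one density can be estimated to error $\epsilon$ with high probability using $O(\epsilon^{-1}\log N)$ distance queries.*

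**Theorem 4** (Multivariate mean estimation [15, Theorem 3.3]). *Let an oracle map each $i\in S$ to a vector $X(i)$ in the unit ball of $\mathbb R^N$. Suppose that $\mathbb E_i\|X(i)\|_2\le p\le1$, with $p$ known. For $N^{-O(1)}\le\xi\le p$, all coordinates of $\mathbb E_iX(i)$ can be estimated to error $\xi$ with high probability using $\widetilde O(\sqrt p/\xi)$ calls.*

### C. Query lower bounds

Let $Q(f)$ be the bounded-error quantum query complexity of a partial Boolean function $f$. The function $\mathrm{SIDE}_b$ receives $2b$ bits, exactly one of which is $1$, and tells whether that bit lies in the second half. The function $\mathrm{GAP}_{M,D}$, for $1\le D\le M$, receives $2M$ bits. It returns $0$ on weight $M$ and $1$ on weight $M+D$.

**Theorem 5.** *For partial Boolean functions, $Q(f\circ g)=\Theta(Q(f)Q(g))$ [16]. Moreover:*

- *$Q(\mathrm{SIDE}_b)$ and $Q(\mathrm{OR}_b)$ are $\Omega(\sqrt b)$, the latter even on inputs of weight at most one [17];*
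- *$Q(\mathrm{XOR}_k)=\Omega(k)$ [18];*
- *$Q(\mathrm{GAP}_{M,D})=\Omega(M/D)$ [19].*

## V. Quantum primitives for clustering

### A. Density estimation

Two runs of an estimator may disagree, while DPC needs one fixed table. The following form of the compressed oracle [5–7] supplies such a table. It also fixes the running times of the subroutines, which we will need later. The proof is in Appendix A.

**Claim 6** (Lazy tables). *Let $\mathcal A_1,\dots,\mathcal A_N$ be quantum algorithms with classical outputs and bounded worst-case cost. They may call $O_d$ at cost $1$, and a second fixed XOR oracle at integer cost $c\ge1$. Let $(a_j,t_j)$ be the output and cost of $\mathcal A_j$, in independent runs. Let $O_b$ be the XOR oracle that on input $j$ returns $(a_j,t_j)$ if $t_j\le b$, and "unfinished" otherwise.*

*Any algorithm that calls the oracles $O_b$ can be simulated with exactly the same output distribution, at cost $O(b)$ per call and with no setup cost.*

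We refer to this as *freezing* the subroutines.

Freeze the estimators of Theorem 3, run with error $\epsilon/2$, and call their outputs $\hat\rho_i\in[0,1]$. Draw a uniformly random permutation $\pi$ of $S$, and set

$$r_i=\frac\epsilon2\left(\left\lfloor\frac{2\hat\rho_i}\epsilon\right\rfloor+\frac{\pi(i)}{N+1}\right).\tag{1}$$

Appendix B proves the following.

**Claim 7.** *With high probability, the table (1) is $\epsilon$-accurate and has height $O(\epsilon^{-1}\log N)$.*

From now on, $r$ is a fixed table whose entries can be read coherently at cost $c$. Its height is at most a known integer $\bar h\le N$. There are two cases:

- At precision $\epsilon$, we use Eq. (1). Then $c=\widetilde O(1/\epsilon)$ and $\bar h=\widetilde O(h)$.
- For exact DPC, we use $r=\rho$ and compute an entry from its $N$ distances. Then $c=O(N)$ and $\bar h=H$.

All costs will be expressed through the function

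$$F(x)=c\sqrt{Nx}+\sqrt N\,x .$$

### B. Nearest-higher search

We need a search routine that does not pay for slow tests located after the first marked item. It is constructed in Appendix C.

**Claim 8.** *Consider $N$ items in a total order, where a comparison costs $O(1)$. Suppose that, with high probability, a test decides whether item $j$ is marked within an unknown cost $\tau_j\ge1$. Let $W$ be the sum of $\tau_j^2$ up to and including the first marked item, or over all items if none is marked. Then the first marked item can be found, or its absence reported, with high probability at cost $\widetilde O(\sqrt{N+W})$.*

Define the *shadow* of a point $w$ as

$$B_w=\{j:j<_w\nu(w)\},$$

with $B_w=S$ if $w$ has no nearest-higher. Every $j\in B_w$ satisfies $r_j\le r_w$. Once the *record* $(w,r_w,\nu(w),\delta_w)$ is known, one distance query decides whether $j\in B_w$.

Suppose that we want the record of $i$, and that we hold a list of records of $w_1,\dots,w_n$, with $n\le N$ and all $r_{w_u}\le r_i$. To test whether $r_j>r_i$, search the first $1,2,4,\dots,n$ records for a shadow containing $j$. If one is found, the answer is no. Otherwise, read $r_j$. By Theorem 1, the test costs $\widetilde O(\sqrt{\phi_j})$, where

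$$\phi_j=\begin{cases}\min\{u:j\in B_{w_u}\}&\text{if such a }u\text{ exists},\\ n+c^2&\text{otherwise.}\end{cases}$$

Apply Claim 8 with the order $<_i$. The items before the first marked one are exactly those of $B_i$. The record of $i$ is therefore obtained at cost

$$\widetilde O\big(\sqrt\Phi\big),\qquad\Phi=N+c^2+\sum_{j\in B_i}\phi_j .\tag{2}$$

### C. Path tracing

The *$\ell$-trace* of $i$ consists of the records of the first $\ell$ points of its path, or of the whole path if it is shorter. Suppose that $\ell$-traces $P_1,\dots,P_{s-1}$ have been stored. We compute a new trace one point at a time.

At each point, the list begins with the earlier points of the new trace, most recent first. It continues with the records of $P_1,P_2,\dots$ whose table values do not exceed that of the current point. Appendix D gives the pseudocode, and Appendix E proves the next bound.

**Claim 9.** *Let $s\ell\le N$. There is a number $\tau(i)$, depending on $i$ and the stored traces, such that the $\ell$-trace of $i$ is computed within cost $\tau(i)$ with high probability. If $i$ and the starting points of the stored traces are independent and uniform, then*

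$$\sqrt{\mathbb E\,\tau(i)^2}=\widetilde O\big(F(s\ell)/s\big).$$

*For $s=1$, we have $\tau(i)=\widetilde O(F(\ell))$ for every $i$.*

To *prepare* with parameters $(s,\ell)$, trace $s-1$ independent uniform points in turn, each with the help of the previous ones. The expected cost is

$$\sum_{u=1}^{s-1}\widetilde O\big(F(u\ell)/u\big)=\widetilde O\big(F(s\ell)\big).\tag{3}$$

Expected costs are turned into worst-case costs by stopping at a large constant multiple of the bound.

## VI. Quantum speedup for clustering

The claims of this section are stated at precision $\epsilon$. The same proofs give algorithms for exact DPC, with $1/\epsilon$ replaced by $N$.

### A. Clustering

Reading the whole table and finding all nearest-highers costs $\widetilde O(F(N))$. This is the algorithm of Ref. [4], and Section VII shows that it is optimal up to logarithmic factors.

### B. Decision clustering

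**Claim 10.** *Decision clustering can be solved with $\widetilde O(\sqrt{Nh}/\epsilon)$ queries. In particular, $\widetilde O(\sqrt N/\epsilon^{3/2})$ queries suffice for every dataset.*

*Proof.* Compute the $\bar h$-traces of the two points, with nothing stored, and check whether they end at the same root. By Claim 9, the cost is $\widetilde O(\sqrt{Nh}/\epsilon+\sqrt Nh)$. The first term dominates because $h\le1/\epsilon$. ∎

### C. Cluster counting

**Claim 11.** *All roots can be listed, and hence the clusters counted, with $\widetilde O(N^{3/4}K^{1/4}/\epsilon+N\sqrt K)$ queries.*

*Proof.* Prepare with $\ell=1$ and $s=\lceil\sqrt{NK}\rceil$. The $1$-trace of a point tells whether it is a root. Use it as the test in Claim 8, with points ordered by label, and repeatedly find the first root after the last one found. Points already passed are declared unmarked at unit cost.

There are at most $K+1$ searches, and they scan disjoint intervals of labels. By the Cauchy–Schwarz inequality, their total cost is

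$$\widetilde O\Big(K\sqrt N+\sqrt{K\textstyle\sum_i\tau(i)^2}\Big).$$

By Claim 9, its expectation is $\widetilde O(K\sqrt N+\sqrt{KN}\,F(s)/s)=\widetilde O(F(s))$. Equation (3) gives the same bound for the preparation. Finally, $F(s)=O(cN^{3/4}K^{1/4}+N\sqrt K)$. ∎

The bound $K$ need not be supplied. A run that finishes is correct with high probability for any $s$, so we may try $K=1,2,4,\dots$, with $O(\log N)$ truncated runs for each value. Listing the non-roots in parallel replaces $K$ by one plus the smaller of the numbers of roots and non-roots. Up to logarithmic factors, the cost thus never exceeds that of Ref. [4].

### D. Heavy cluster counting

**Claim 12.** *Heavy cluster counting can be solved with $\widetilde O(\sqrt{NL}/\epsilon+\sqrt NL)$ queries, where $L=\min\{N,h/\eta\}$.*

*Proof.* Let $s=\lceil1/\eta\rceil$. If $s\bar h>N$, cluster the whole dataset. Otherwise, prepare with parameters $(s,\bar h)$. By Claim 9 and Markov's inequality, there is a known $\bar\tau=\widetilde O(F(s\bar h)/s)$ such that, with probability at least $0.95$,

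$$\frac1N\sum_i\tau(i)^2\le\bar\tau^2 .$$

Freeze the $N$ tracing routines. With high probability, all frozen traces are correct and have costs $t_i\le\tau(i)$.

Put $J=\lceil\log_2(2/\sqrt\eta)\rceil$, and group the points by cost:

$$S_0=\{i:t_i\le\bar\tau\},\qquad S_u=\{i:2^{u-1}\bar\tau<t_i\le2^u\bar\tau\}\quad(1\le u\le J).$$

Then $|S_u|/N\le p_u:=\min\{1,4^{1-u}\}$. The points in none of these sets form a fraction at most $4^{-J}\le\eta/4$.

Let $X_u(i)$ be the basis vector $e_y$ if $i\in S_u$ and its path ends at the root $y$. Let it be zero otherwise. Evaluating $X_u$ costs $O(2^u\bar\tau)$, by Claim 6. Apply Theorem 4 with $\xi=\eta/(2J+2)$, which is at most $p_u$. For each $u$ this costs

$$\widetilde O\big(2^u\bar\tau\sqrt{p_u}/\eta\big)=\widetilde O(\bar\tau/\eta)=\widetilde O\big(F(s\bar h)\big).$$

Add the $J+1$ estimates. Coordinate $y$ of the sum is within $3\eta/4$ of the mass of the cluster rooted at $y$, or of zero if $y$ is not a root. Since $m>\eta$, the number of coordinates exceeding $m$ lies between $K_{m+\eta}$ and $K_{m-\eta}$. ∎

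## VII. Lower bounds

Fix a nonincreasing kernel and a scale for which

$$g:=\chi(6/d_c)-\chi(8/d_c)>0 .$$

The Heaviside and Gaussian kernels both qualify with $d_c=7$. Put $\kappa=g/200$, $\delta_c=6$ and $\rho_c=0$.

**Claim 13.** *Fix $\zeta>0$ and let $N$ be large. Suppose that $1/N\le\epsilon\le\kappa$, $1/N\le\eta\le\kappa/100$, $H\ge4$ and $K\ge3$. Even on $\epsilon$-stable metric datasets of height at most $H$ with at most $K$ clusters:*

*(a) clustering needs $\Omega(N/\epsilon+N^{3/2})$ quantum queries;*

*(b) decision clustering needs $\Omega(\sqrt{Nh}/\epsilon)$;*

*(c) cluster counting needs $\Omega(N^{3/4-\zeta}K^{1/4}/\epsilon+N\sqrt K)$;*

*(d) heavy cluster counting needs $\Omega(\sqrt{NL}/\epsilon+\sqrt N/\eta)$, for a suitable $m=\Theta(1)$.*

*The constants depend only on $g$ and $\zeta$.*

Since the datasets are stable, the case $\epsilon=1/N$ gives the lower bounds for exact DPC in Table I. Subsections A to D prove the claim.

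### A. A family of toy datasets

A *layout* is a graph on at most $\kappa N$ points whose links have length $4$ or $5$. Each point has an integer *level* between $0$ and $4\kappa/\epsilon$. Some points are *switches*: each is controlled by an input bit, and rises by two levels when that bit is $1$. Several switches may share a bit.

We require that linked points never have equal levels. Each point follows its shortest link to a higher level, and is a root if it has no such link.

**Claim 14.** *A layout can be completed to an $\epsilon$-stable metric dataset of $N$ points. For every $\epsilon$-accurate table, the paths are those of the layout, together with one extra cluster of height $2$ and mass at least $0.9$.*

*If the answer to a problem determines a partial Boolean function $f$ of the input bits, then the problem needs $\Omega(Q(f)/\epsilon)$ queries. If instead there are no switches, all levels are at most $4$, and the bits specify which links are present, then it needs $\Omega(Q(f))$ queries.*

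The proof, in Appendix F, encodes the level of a switch in a slight imbalance among its distances to the extra cluster.

### B. Decision clustering

A *chain* of depth $k$ has *junctions* $u_{a,\sigma}$ at level $2a+1$, for $0\le a\le k$ and $\sigma\in\{0,1\}$. For each $a<k$, it receives a string $z_a\in\{0,1\}^{2b}$ of weight one.

For each $a<k$, each $\sigma$, and each $1\le j\le2b$, there is a switch at level $2a+2z_{a,j}$. It has a link of length $5$ to $u_{a,\sigma}$. It also has a link of length $4$, which goes to $u_{a+1,\sigma}$ if $j\le b$ and to $u_{a+1,1-\sigma}$ otherwise.

Every switch follows its link of length $4$. Every junction with $a<k$ moves to its unique raised switch. The only roots are therefore $y_\sigma:=u_{k,\sigma}$, and the path of $u_{0,0}$ ends at $y_\sigma$ with

$$\sigma=\bigoplus_{a<k}\mathrm{SIDE}_b(z_a).$$

Take $k=\max\{1,\lfloor\kappa h/100\rfloor\}$ and $b=\lfloor\kappa N/(12k)\rfloor$. There are at most $6kb+2\le\kappa N$ points. The top level is $2k+1\le4\kappa/\epsilon$, and $2k+2\le H$. By Claim 14 and Theorem 5, deciding whether $u_{0,0}$ and $y_0$ share a cluster needs

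$$\Omega(k\sqrt b/\epsilon)=\Omega(\sqrt{Nh}/\epsilon)$$

queries. This proves (b).

### C. Heavy cluster counting and clustering

Set

$$q=2\Big\lfloor\frac\kappa{100\eta}\Big\rfloor,\quad w=\lceil3\eta N\rceil,\quad k=\max\Big\{1,\Big\lfloor\frac{\kappa\min\{h,\eta N\}}{100}\Big\rfloor\Big\},\quad b=\Big\lfloor\frac{\kappa N}{12qk}\Big\rfloor .$$

Then $qk=\Theta(L)$, $qk\le\kappa N/50$ and $qw\le0.08\kappa N$. Take $q$ chains with separate inputs that share $y_0$ and $y_1$. In each chain, link $w$ leaves at level $0$ to $u_{0,0}$. The layout has at most $\kappa N$ points and height $2k+2\le H$.

Flipping $\sigma$ is a symmetry of the layout without its leaves. The non-leaf points are therefore divided equally between the two roots.

Promise that the leaves of either $q/2$ or $q/2+1$ chains reach $y_1$. In the first case, both clusters have the same known mass $m_0=\Theta(1)$. In the second, their masses are $m_0\pm w/N$. Choose $m=m_0+w/(2N)$, and note that $w/(2N)>\eta$. Including the extra cluster, the only valid answer is $1$ in the first case and $2$ in the second.

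The answer thus computes $\mathrm{GAP}_{q/2,1}\circ\mathrm{XOR}_k\circ\mathrm{SIDE}_b$, which needs $\Omega(qk\sqrt b/\epsilon)=\Omega(\sqrt{NL}/\epsilon)$ queries.

For the second term, keep $q$ and $w$, and let $b=\lfloor\kappa N/4\rfloor$. Use the following layout, with all links of length $4$:

- two roots $y_0,y_1$ at level $3$;
- $2b$ targets at level $2$, the first half linked to $y_0$ and the rest to $y_1$;
- $q$ junctions at level $1$, each linked to the one target selected by its own input string;
- $w$ leaves at level $0$ for each junction.

Under the same promise, the masses are either both equal to a known $m_0$, or equal to $m_0\pm(w+1)/N$. With $m=m_0+w/(2N)$, the answer computes $\mathrm{GAP}_{q/2,1}\circ\mathrm{SIDE}_b$. This needs $\Omega(\sqrt N/\eta)$ queries, which proves (d).

A full clustering determines every heavy count. Hence (a) follows from (d) with $\eta=1/N$.

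### D. Cluster counting

We need a hard instance of a simple question: does a bit string vanish on one of several known sets?

**Claim 15.** *For every $\zeta>0$ and every $n\ge n_0(\zeta)$, there are sets $T_1,\dots,T_{n'}\subseteq\{1,\dots,n''\}$, with $n'+n''\le n$, for which the following holds. Let $G(z)$ be the number of these sets on which $z\in\{0,1\}^{n''}$ vanishes, promised to be $0$ or $1$. Then $Q(G)=\Omega(n^{3/4-\zeta})$.*

This is a statement about depth-two circuits of linear size. For these, Ref. [10] proved the upper bound $O(n^{3/4})$ and the lower bound $\widetilde\Omega(n^{5/9})$. Bounds for the neighboring problems of matrix product verification and graph collision have been improved recently [20, 21]. Appendix G proves Claim 15 without using those results.

Set

$$q=\min\{K-2,\lfloor\kappa N/(2n_0)\rfloor\}=\Theta(K),\qquad n=\lfloor\kappa N/(2q)\rfloor .$$

The layout has a root $y$ at level $3$, and $q$ groups with separate inputs. In a group, coordinate $j$ is a switch at level $2z_j$, linked to $y$ with length $4$. Each set $T_a$ is a point at level $1$, linked with length $5$ to the switches of its elements. This point is a root exactly when $z$ vanishes on $T_a$.

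The number of clusters is $2$ plus the sum of the $q$ values of $G$, so it is at most $K$. Its parity is $\mathrm{XOR}_q\circ G$. Counting therefore needs

$$\Omega(qn^{3/4-\zeta}/\epsilon)=\Omega(N^{3/4-\zeta}K^{1/4}/\epsilon)$$

queries.

For the second term, take $b=\lfloor\kappa N/4\rfloor$ targets at level $2$, all linked to $y$, and $q$ groups of $n$ points at level $1$. The input bits specify the links between these points and the targets. Promise that each group contains at most one point without a link. The parity of the count is then $\mathrm{XOR}_q\circ\mathrm{OR}_n\circ\mathrm{NOR}_b$, where the middle function is restricted to weight at most one. This needs $\Omega(q\sqrt{nb})=\Omega(N\sqrt K)$ queries, which proves (c). ∎

### E. Classical algorithms

With exact densities, randomized algorithms need $\Omega(N^2)$ queries for decision clustering and cluster counting, even when $H$ and $K$ are bounded. The quantum speedups for these two problems are therefore provable.

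To see this, take a chain with $k=1$ and $\epsilon=1/N$. In Appendix F, each input bit is encoded by $2M=\Theta(N)$ distances, and is raised by changing $D=O(1)$ of them. Start with all bits equal to $0$. Raise a random bit in one chosen half, by changing $D$ random zeros of its encoding. A run that makes $T$ queries on the initial input meets a changed distance with probability at most $TD/(bM)$. For $T=o(N^2)$, the two halves are indistinguishable.

For counting, apply the same argument to the layout of Subsection D, with one group and a single set containing $\Theta(N)$ coordinates.

## VIII. Conclusion

We have determined the quantum query complexity of clustering and decision clustering up to logarithmic factors, and that of cluster counting up to a factor $N^{o(1)}$. Among the four problems, only full clustering always has to pay the cost of estimating every density. That cost is what rules out an unconditional speedup for DPC.

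One gap remains. Our bounds for heavy cluster counting match when $h$ is bounded or $L\le1/\epsilon^2$. The latter condition covers $\eta\ge\epsilon$, $\epsilon\le N^{-1/2}$, and exact DPC. Elsewhere the bounds differ by a factor of at most $h$, and we have not optimized the dependence on $m$. It also remains to find implementations that are efficient in gates and memory.

## Appendix A: Proof of Claim 6

First put all the algorithms on one schedule, which repeats $c$ slots for $O_d$ followed by one slot for the second oracle. An algorithm idles until a slot of the kind it needs arrives. In every completed period, it uses either all $c$ distance slots or the other slot. It does not idle in a final incomplete period. A run of cost $t$ therefore ends within scheduled cost $2t$.

Defer all measurements, so that $\mathcal A_j$ is a unitary $U_j$ acting on a register $R_j$ that starts in $|0\rangle$. Give each step its own output cell. The pair $(a_j,t_j)$ is written there if the algorithm halts at that step, and later steps use the cell only as a control.

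Write $U_j=V_j^bU_j^b$, where $U_j^b$ covers the schedule up to cost $2b$. The value of $O_b$ at $j$ is a function of the cells written by $U_j^b$. Let $C_b$ be the operation that, controlled on $j$, adds this value to the answer register. It commutes with $V_j^b$.

Let $U=\bigotimes_jU_j$. Suppose that the registers start in $U|0\rangle$ and that calls are answered by $C_b$. The registers then act only as controls in the computational basis, so they may be measured at the outset. This is the experiment in which all runs are made independently in advance.

Now conjugate the experiment by $U$, which commutes with the operations of the calling algorithm. The output distribution is unchanged. The registers start in $|0\rangle$, and a call is answered by $U^\dagger C_bU$. On the branch labeled $j$, this operator equals

$$U_j^\dagger C_bU_j=(U_j^b)^\dagger C_bU_j^b .$$

To implement it, swap $R_j$ into a common workspace, controlled on $j$. Apply the three factors, with their gates also controlled on $j$, and swap back. XOR oracles are their own inverses, so the cost is at most $4b$. ∎

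## Appendix B: Proof of Claim 7

Equation (1) moves each estimate by at most $\epsilon/2$, which gives the accuracy.

Fix the estimates, and divide $S$ into at most $2/\epsilon+1$ classes according to $\lfloor2\hat\rho_i/\epsilon\rfloor$. A path visits the classes in increasing order. While it stays in a class $A$, it moves to the nearest point of $A$ with a larger value of $\pi$. It suffices to bound this walk inside $A$, from any fixed starting point.

Reveal $\pi$ at the starting point. Then repeatedly reveal it at the unrevealed point of $A$ nearest to the current point, and move there if the value is larger. The current point always has the largest revealed value, so this process makes exactly the moves of the walk.

Each point is selected before its value is seen. The revealed values thus appear in uniformly random relative order. The number $Y$ of points visited is the number of running maxima of this sequence, which is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/|A|$. Hence

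$$\mathbb E\,2^Y=\prod_{u=1}^{|A|}(1+1/u)\le N+1 .$$

Markov's inequality and a union bound over the $N$ starting points give $Y=O(\log N)$ for all of them, with high probability. ∎

## Appendix C: Proof of Claim 8

Freeze the tests. With high probability, they are all correct and have costs $t_j\le\tau_j$. Append a marked dummy item of unit cost at the end of the order, and let $j^*$ be the first marked item.

Let $\mathrm{Prefix}(p)$ decide whether some item $j\le p$ is marked. It uses the amplified Theorem 2, and declares each later item unmarked after one comparison. With high probability, it never returns a wrong answer. For $p\le j^*$, it also finishes within a cost $b^*=\widetilde O(\sqrt{N+W})$.

For budgets $b=1,2,4,\dots$, perform the following round.

1. Place $lo$ before all items, and $hi$ at the dummy.
2. While some item lies strictly between them, draw such an item $p$ uniformly, using Theorem 1. Run $\mathrm{Prefix}(p)$ with cutoff $b$. Set $lo=p$ if it answers no. Set $hi=p$ if it answers yes or is cut off.
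3. Run $\mathrm{Prefix}(hi)$ with cutoff $b$. If it answers yes, output $hi$ and stop.

Binary search with random pivots takes $O(\log N)$ steps with high probability, so a round costs $\widetilde O(\sqrt N+b)$.

No item up to $lo$ is marked, and in step 3 the item $hi$ immediately follows $lo$. Any output is therefore $j^*$. Once $b\ge b^*$, the invariant $lo<j^*\le hi$ holds throughout the round, and step 3 succeeds. Summing over the budgets proves the claim. ∎

## Appendix D: Pseudocode for path tracing

**Input:** a point $i_1$, a depth $\ell$, and stored traces $P_1,\dots,P_{s-1}$.

**Output:** the $\ell$-trace of $i_1$.

For $a=1,\dots,\ell$:

1. Read $r_{i_a}$.
2. Form the list of the records of $i_{a-1},\dots,i_1$.
3. For $u=1,\dots,s-1$, append the records of those $w\in P_u$ with $r_w\le r_{i_a}$.
4. Compute the record of $i_a$ as in Section V B.
5. If $\delta_{i_a}\ge\delta_c$, stop. Otherwise set $i_{a+1}=\nu(i_a)$.

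## Appendix E: Proof of Claim 9

Let $P=(i_1,i_2,\dots)$ be the new trace. Table values increase along it, so every listed record is admissible. Each list has at most $s\ell\le N$ entries.

Let $\Phi_a$ be the quantity in Eq. (2) at step $a$. By the Cauchy–Schwarz inequality, we may take

$$\tau(i)^2=\widetilde O\Big(\ell\sum_a\Phi_a\Big).\tag{E1}$$

Fix a point $j$, and let $a_1<a_2<\cdots$ be the steps at which $j\in B_{i_a}$. If there are none, $j$ contributes nothing to the sums in Eq. (2). At a step $a_v$ with $v\ge2$, the record of $i_{a_{v-1}}$ has position $a_v-a_{v-1}$ in the list, and its shadow contains $j$. The values of $\phi_j$ at these steps therefore sum to at most $\ell$.

It remains to bound $\phi_j$ at step $a_1$. For any trace $P'$, define

$$\lambda(P')=\min\{r_w:w\in P',\ j\in B_w\},$$

with $\min\emptyset=\infty$. Thus $\lambda(P)=r_{i_{a_1}}$. Put $X_0=1$. For $1\le u<s$, let $X_u$ indicate that $\lambda(P)$ is strictly smaller than each of $\lambda(P_1),\dots,\lambda(P_u)$.

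Suppose that $u$ is the first index with $\lambda(P_u)\le\lambda(P)$. Then a record whose shadow contains $j$ occurs among the first $(u+1)\ell$ entries, and $X_0=\dots=X_{u-1}=1$. If there is no such index, all the indicators equal $1$, and $\phi_j\le s\ell+c^2$. In both cases,

$$\phi_j\le2\ell\sum_{u=0}^{s-1}X_u+c^2X_{s-1}.$$

The traces are independent and identically distributed, and at most one of $u+1$ numbers is their strict minimum. Hence $\mathbb EX_u\le1/(u+1)$, as in the backwards analysis of randomized algorithms [22]. Summing over $j$ gives

$$\mathbb E\sum_a\Phi_a\le\ell(N+c^2)+N\Big(\ell+2\ell(1+\ln s)+\frac{c^2}s\Big).$$

Since $\ell\le N/s$, Eq. (E1) yields

$$\mathbb E\,\tau(i)^2=\widetilde O\big(N\ell^2+N\ell c^2/s\big)=\widetilde O\big(F(s\ell)^2/s^2\big).$$

For $s=1$, only $X_0$ appears, so no averaging is needed. ∎

## Appendix F: Proof of Claim 14

Let $A$ be the set of points of the layout. Add a hub and a set $Z$ of $N-|A|-1\ge0.9N$ further points. Define the distances as follows:

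- linked points of $A$ are at the length of their link;
- the hub is at distance $4$ from every point of $Z$;
- a point of $A$ and a point of $Z$ are at distance $6$ or $8$, as specified below;
- all other pairs of distinct points are at distance $8$.

All nonzero distances lie in $[4,8]$, so the triangle inequality holds.

Write $\chi_8=\chi(8/d_c)$. Points of $Z$ have density at most $\chi_8+3\kappa$, and the hub has density at least $\chi_8+0.9g$. In every $\kappa$-accurate table, each point of $Z$ therefore has the hub as its nearest-higher, and the hub is a root. No point of $A$ is at distance less than $\delta_c=6$ from this cluster.

If $i\in A$ is at distance $6$ from exactly $k_i$ points of $Z$, then

$$\rho_i=\chi_8+\frac{gk_i}N+e_i,\qquad e_i=\frac1N\sum_{j\in A}\big(\chi(d(i,j)/d_c)-\chi_8\big)\in[0,\kappa].$$

Give level $v$ the target density $\chi_8+g/2+5\epsilon v$. Let $v_i$ be the level of $i$ when all bits are zero, and set

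$$k_i=\big\lfloor N(g/2+5\epsilon v_i-e_i)/g\big\rfloor\in[0.4N,\,0.6N].\tag{F1}$$

The density is then at most its target, and short of it by at most $g/N\le\epsilon$.

Let $M=\lfloor N/10\rfloor$ and $D=\lceil10\epsilon N/g\rceil\le M$. Encode each input bit by an input of $\mathrm{GAP}_{M,D}$. For a switch $i$ controlled by that bit, use the encoding as its first $2M$ distances to $Z$, with a $1$ meaning distance $6$. Fix exactly $k_i-M$ of its remaining distances to $Z$ to be $6$. Changing the bit from $0$ to $1$ raises the density by $gD/N\in[10\epsilon,11\epsilon]$.

Every density in $A$ is now within $\epsilon$ of the target of its actual level. Every entry of an $\epsilon$-accurate table is thus within $2\epsilon$ of that target, and is positive. Distinct targets differ by at least $5\epsilon$, so linked points compare as their levels do. The paths are therefore those of the layout.

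A distance query can be simulated with $O(1)$ queries to the encodings. By Theorem 5, the problem needs

$$\Omega\big(Q(f\circ\mathrm{GAP}_{M,D})\big)=\Omega(Q(f)/\epsilon)$$

queries.

When the bits specify links, carry out the construction with $\epsilon=\kappa$, and omit $e_i$ from Eq. (F1). Densities remain within $\kappa$ of their targets for every input. The dataset is $\kappa$-stable, and hence $\epsilon$-stable for all $\epsilon\le\kappa$. Each distance depends on at most one bit, so $\Omega(Q(f))$ queries are needed. ∎

## Appendix G: Proof of Claim 15

We plant a pattern on one edge of a sparse hypergraph and show that it is hard to detect. The final step adapts the adversary arguments of Belovs and Špalek [23] and of Belovs and Rosmanis [24] to binary inputs. The weights below play the role of their dual learning graphs. Notation in this appendix is local, and $u_+=\max\{u,0\}$.

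### 1. The hypergraph

Fix an integer $R\ge2$, let $p$ be a large integer, and put

$$k=10\lceil\log_2p\rceil,\quad M=p^2,\quad T=p^{1-1/R},\quad t_0=4R,\quad t=R(t_0+1)+1 .$$

The vertex set $V$ has $k$ rows of $p$ vertices. Draw $M$ edges independently, each containing an independent uniform vertex from every row. With probability $1-o(1)$, both of the following hold:

(i) Every $U\subseteq V$ with $|U|\le T$ meets at most $|U|$ edges in $t_0$ or more vertices.

(ii) Any two edges share at most $k/2$ vertices.

Indeed, an edge meets a given such $U$ in at least $t_0$ vertices with probability at most $(T/p)^{t_0}=p^{-4}$. So (i) fails with probability at most $\sum_{u\ge1}(kp)^uM^up^{-4u}=o(1)$. Property (ii) fails with probability at most $M^22^kp^{-k/2}=o(1)$. Fix a hypergraph with both properties.

### 2. Slowly varying weights

**Proposition 16.** *There are numbers $\alpha_I(E)\in[0,1]$, indexed by sets $I\subseteq V$ and edges $E$, such that $\alpha_\emptyset(E)=1$, and $\alpha_I(E)=0$ whenever $|I\cap E|\ge t$. If $I$ and $I'$ differ in one vertex, then*

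$$\frac1M\sum_E\big(\alpha_I(E)-\alpha_{I'}(E)\big)^2\le\Lambda^2,\qquad\text{where }\Lambda=O(k^2/T).$$

*Proof.* We iterate a proximal map. Its stability is classical [25], and convex programs are used in a similar way to smooth graph statistics in differential privacy [26].

For $y\in\mathbb R^V$, write $y(E)=\sum_{v\in E}y_v$. Let $\theta=k^4p^{2/R}$. Given $s\in[0,1]^V$, let $y$ be the unique minimizer, over $y\ge0$, of

$$\sum_E\big(y(E)-t_0\big)_+^2+\theta\|s-y\|^2 .\tag{G1}$$

Define the residual $s'=s-y$ and the excesses $\beta_E=(y(E)-t_0)_+$. Replacing $y$ by $\min\{y,s\}$ cannot increase (G1), so $0\le s'\le s$.

*The residual shrinks.* Suppose that $s$ has at most $T$ nonzero entries, and let $U=\{v:s_v\ge1/k\}$. We have $s(E)\le|E\cap U|+1$. An edge with $s(E)>t_0$ therefore meets $U$ in at least $t_0$ vertices. By (i), there are at most $|U|\le k^2\|s\|^2$ such edges. Each contributes at most $k^2$ to (G1) at the feasible point $y=s$. Comparing the minimizer with this point gives

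$$\|s'\|^2\le\frac{k^4}\theta\|s\|^2=p^{-2/R}\|s\|^2 .\tag{G2}$$

*The map is stable.* For every $\bar y\ge0$, optimality gives

$$\sum_E\beta_E\,(\bar y-y)(E)\ge\theta\langle s',\bar y-y\rangle .$$

Take any two inputs, and let $\Delta$ denote the difference between corresponding quantities. Apply this inequality to each minimizer, with the other as $\bar y$, and add. The result is

$$\theta\langle\Delta s',\Delta y\rangle\ge\sum_E\Delta\beta_E\,\Delta y(E)\ge\|\Delta\beta\|^2 .$$

The last step holds because $u\mapsto(u-t_0)_+$ is nondecreasing and $1$-Lipschitz. Expanding $\Delta s=\Delta s'+\Delta y$, we obtain

$$\|\Delta s\|^2\ge\|\Delta s'\|^2+\frac2\theta\|\Delta\beta\|^2 .\tag{G3}$$

*The weights.* Start from the indicator vector $s^0$ of $I$, and apply the map $R$ times, each time to the previous residual. Call the results $y^a,s^a,\beta^a$, for $1\le a\le R$. Set

$$\alpha_I(E)=\Big(1-\frac{|I|}T\Big)_+\Big(1-\sum_{a=1}^R\beta^a_E\Big)_+ .$$

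For $I=\emptyset$, all these vectors vanish and the weight is $1$.

Suppose that $|I\cap E|\ge t$. If $|I|\ge T$, the first factor vanishes. Otherwise, Eq. (G2) gives $\|s^R\|^2\le1/p$, and so $s^R(E)\le\sqrt{k/p}\le1$. Since $s^0=s^R+\sum_ay^a$, we get $\sum_ay^a(E)\ge R(t_0+1)$. Some $\beta^a_E$ is then at least $1$, and the second factor vanishes.

For neighboring sets $I$ and $I'$, telescoping Eq. (G3) gives $\sum_a\|\Delta\beta^a\|^2\le\theta/2$. Both factors of the weight lie in $[0,1]$, so

$$\|\alpha_I-\alpha_{I'}\|\le\sqrt M/T+\sqrt{R\theta/2}.$$

Dividing by $\sqrt M=p$ proves the last assertion. ∎

### 3. Detecting a planted pattern

Let $\mathcal D$ be a distribution on $\{\pm1\}^k$ that is uniform on any $2t$ coordinates, and whose support $\mathcal C$ has at most $(2k)^{2t}$ elements. The standard construction evaluates a random polynomial of degree less than $2t$ at $k$ distinct points of the field of order $2^{\lceil\log_2k\rceil}$, and keeps one bit of each value.

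For $x\in\{\pm1\}^V$, consider the $M|\mathcal C|$ conditions "$x|_E=w$", one for each edge $E$ and each $w\in\mathcal C$. Let $G_0(x)$ be the number of conditions that hold, promised to be $0$ or $1$.

Let $\mu$ be the uniform distribution on $x$. Let $\mu_E$ draw $x|_E$ from $\mathcal D$, and the other coordinates independently and uniformly. We have $M|\mathcal C|2^{-k/2}=o(1)$. By (ii) and a union bound, $G_0=0$ with probability $1-o(1)$ under $\mu$, and $G_0=1$ with probability $1-o(1)$ under each $\mu_E$.

Take an algorithm for $G_0$ with error at most $1/20$, and let $\psi(x)$ be its state at a given time. A query acts as $\sum_vx_v\Pi_v$, where the orthogonal projectors $\Pi_v$ sum to the identity. The sum includes a null index $0$, for which $x_0=1$ and $I\triangle0=I$.

With $x_I=\prod_{v\in I}x_v$, define

$$\hat\psi(I)=\mathbb E_\mu[x_I\psi(x)],\qquad\hat\psi_E(I)=\mathbb E_{\mu_E}[x_I\psi(x)].$$

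The functions $x_I$ are orthonormal under $\mu$. Those with $|I\cap E|\le t$ are also orthonormal under $\mu_E$, by the choice of $\mathcal D$. For any projector $\Pi$, Bessel's inequality gives

$$\sum_I\|\Pi\hat\psi(I)\|^2\le\mathbb E_\mu\|\Pi\psi\|^2,\qquad\sum_{I:\,|I\cap E|\le t}\|\Pi\hat\psi_E(I)\|^2\le\mathbb E_{\mu_E}\|\Pi\psi\|^2 .\tag{G4}$$

We track the quantity

$$W=\frac1M\sum_E\sum_I\alpha_I(E)\,\big\langle\hat\psi(I),\hat\psi_E(I)\big\rangle .$$

Initially, $\psi$ does not depend on $x$, so $W=1$. Unitaries that do not depend on $x$ preserve $W$.

A query replaces $\Pi_v\hat\psi(I)$ by $\Pi_v\hat\psi(I\triangle v)$, and does the same to $\hat\psi_E$. It therefore changes $W$ by

$$\frac1M\sum_{E,I,v}\big(\alpha_{I\triangle v}(E)-\alpha_I(E)\big)\big\langle\Pi_v\hat\psi(I),\Pi_v\hat\psi_E(I)\big\rangle .$$

Only terms with $|I\cap E|\le t$ can be nonzero. By the Cauchy–Schwarz inequality, Proposition 16 and Eq. (G4), the change has modulus at most

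$$\Big(\Lambda^2\sum_{I,v}\|\Pi_v\hat\psi(I)\|^2\Big)^{1/2}\Big(\frac1M\sum_E\sum_{I:\,|I\cap E|\le t}\|\hat\psi_E(I)\|^2\Big)^{1/2}\le\Lambda .$$

At the end, the algorithm accepts with probability at most $0.1$ under $\mu$, and rejects with probability at most $0.1$ under each $\mu_E$. Split each inner product in $W$ into its accepting and rejecting parts. Since $0\le\alpha_I(E)\le1$, the Cauchy–Schwarz inequality and Eq. (G4) give $|W|\le2\sqrt{0.1}<2/3$.

The algorithm must therefore make at least $1/(3\Lambda)$ queries, and

$$Q(G_0)=\Omega\big(p^{1-1/R}/\log^2p\big).$$

### 4. From patterns to sets

Following the composition idea of Ref. [10], encode each $x_v$ by an input of $\mathrm{SIDE}_p$. Let $z$ be the concatenation of these encodings.

For a condition $(E,w)$, take the union, over $v\in E$, of the half of the encoding of $x_v$ that represents $-w_v$. The condition holds exactly when $z$ vanishes on this set. For these sets, the function $G$ of Claim 15 extends $G_0\circ\mathrm{SIDE}_p$. Theorem 5 gives

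$$Q(G)=\Omega\big(p^{3/2-1/R}/\log^2p\big).$$

There are at most $p^2(2k)^{2t}$ sets and $2kp^2$ coordinates, and $t$ depends only on $R$. We can thus keep their total below $n$ with $p=\sqrt n/\log^{O(1)}n$. Choosing $R>1/\zeta$ gives $Q(G)=\Omega(n^{3/4-\zeta})$. ∎
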